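\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\sd}{\mathbin{\triangle}}
\setlist[itemize]{label=$\circ$,leftmargin=*}

\title[Approximation schemes for sensor placement]{Quasi-polynomial approximation schemes for sensor placement in self-damped bidirectional networks with bounded degree and an excluded minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article concerns the placement of sensors, at permitted states only, so that the state of a structured discrete-time linear system can be recovered from $\ell$ consecutive outputs. We assume that every state has a self-loop and that all other connections are bidirectional. The underlying graph is connected, has bounded degree, and excludes a fixed minor, as planar graphs do. The bound $\ell$ is part of the input.

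\noindent (i) For every fixed $\varepsilon>0$, a deterministic quasi-polynomial time algorithm attains structural observability index at most $(1+\varepsilon)\ell$ with at most $1+\varepsilon$ times the least number of sensors needed for index $\ell$. If the bound $\ell$ must be met exactly, that least number is NP-hard to approximate within some constant factor, already on planar graphs of maximum degree four.

\noindent (ii) For a given number of sensors, the generic rank of the $\ell$-step observability matrix can be maximized within a factor $1-\varepsilon$ in quasi-polynomial time. Here neither the number of sensors nor $\ell$ is relaxed.
\end{abstract}

\maketitle

\section{Introduction}

A large network may be observable from very few sensors and yet reveal its state only after a long time. If every state has a self-loop and the network is strongly connected, one sensor suffices for structural observability, but it needs as many readings as there are states. The number of readings needed is the \emph{structural observability index}, and the design question is how to trade sensors against it.

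Dey, Balachandran and Chatterjee \cite{DBC} posed this question with a prescribed set of admissible sensor locations. They solved it on trees directed towards a root and asked for other tractable classes. They also singled out \emph{self-damped bidirectional} systems, in which every state has a self-loop and every other connection runs both ways, as a class for which to seek approximations. We treat the members of this class whose graph is connected, has bounded degree and excludes a fixed minor. Planar networks of bounded degree, a common idealization of power and transport networks, are the main example. The first problem is the following.
\begin{quote}
\emph{Minimal Sensor Placement Problem:} Choose as few admissible states as possible so that measuring them gives structural observability index at most $\ell$.
\end{quote}
With $d$ denoting the number of states and $\ell\le d$ arbitrary, our results are these.
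\begin{itemize}
\item On the class above, for every fixed $\varepsilon>0$, we find in time $\exp((\log d)^{O(1)})$ a placement of index at most $(1+\varepsilon)\ell$ whose size is at most $1+\varepsilon$ times the optimum for $\ell$ (Theorem \ref{t:P1}).
\item The relaxation of $\ell$ cannot be removed unless NP has quasi-polynomial time algorithms. With the exact bound the problem is APX-hard on the planar members of the class with maximum degree four (Theorem \ref{t:hard}). The reduction uses inadmissible states.
\end{itemize}
The second problem is a finite-horizon form of the cardinality constrained problem of \cite{DBC}.
\begin{quote}
\emph{Cardinality Constrained Sensor Placement Problem:} Choose at most $r$ admissible states so that $\ell$ readings determine as many independent linear functions of the initial state as possible.
\end{quote}
\begin{itemize}
\item On the same class we obtain a $(1-\varepsilon)$-approximation in time $\exp((\log d)^{O(1)})$, keeping both $r$ and $\ell$ exact (Theorem \ref{t:P2}).
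\end{itemize}

The difficulty lies in large $\ell$. The optimum may then be far smaller than any balanced separator of the graph, so one cannot afford to cut the graph into pieces. Moreover, the routes by which information reaches the sensors can cross at different times, which destroys planarity. We use local search on a smoothed objective. Routes that cross few others can be gathered into small groups. A route that crosses many others can be cut, because the resulting imbalance can be spread thinly over the routes it crosses.

Earlier work is reviewed in \S\ref{s:related}, and \S\ref{s:prelim} expresses the generic rank through flows. The two problems are treated in \S\ref{s:P1} and \S\ref{s:P2}, and \S\ref{s:end} lists what remains open.

\section{Related work}\label{s:related}

Placement under a bound on the index was introduced by Pequito, Preciado, Barab\'asi and Pappas \cite{PPBP}. Both \cite{PPBP} and \cite{DBC} use a criterion based on spanning cacti of bounded size. Counterexamples of Zhang et al.\ show that this criterion is not necessary, even with self-loops at all states; see \cite[\S I and Remark 6]{HCZ}. We do not use it. Han, Cheng and Zhang \cite{HCZ} prove from the rank condition itself that the problem is polynomial for $\ell\le2$ and NP-hard for each $\ell\ge3$, on digraphs that are acyclic apart from their loops.

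Since rank is submodular in the sensor set, greedy selection gives the ratios $1+\ln\ell$ \cite{Wol} and $1-1/e$ \cite{NWF} for our two problems. We know of no earlier approximation scheme for unbounded $\ell$ on planar networks.

Bounding ranks by disjoint paths in a time-expanded graph is classical \cite{Pol}. We need equality for self-damped systems, and include a proof because we know no published reference. The resulting formula has the form of Klinz's criterion for transshipments over time \cite{HT}. It relates sensor placement to the location of evacuation sinks, for which algorithms are known on trees with confluent flows \cite{CG} and for a fixed number of sinks \cite{BHKO}.

The analysis of local search through separators of an exchange graph comes from \cite{MR,CH}; see \cite{CKM} for minor-free graphs. Searching with a modified objective is the non-oblivious local search of \cite{KMSV}. Exponential penalties on congestion appear in \cite{SM}, and penalties on unrouted demand in \cite{She}. Lemma \ref{l:group} is a weak weighted form of Lee's separator theorem \cite{Lee}, proved by a random embedding in the manner of \cite{BLR}. The main new step is Lemma \ref{l:exchange}, an exchange inequality that holds even when the exchange graph has no small separators.

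\section{Preliminaries}\label{s:prelim}

We write $a_+=\max\{a,0\}$, $S+s=S\cup\{s\}$, $S-s=S\setminus\{s\}$, and $\sd$ for symmetric difference. Let $G=(V,E)$ be an undirected graph with $d$ vertices. For $S\subset V$ consider
\[
x(t+1)=Ax(t),\qquad y(t)=I_Sx(t),
\]
where $I_S$ consists of the rows of the identity indexed by $S$. The entries $A_{vu}$ with $u=v$ or $uv\in E$ are independent free parameters, and the others are zero. Let $\rho_k(S)$ be the generic rank of the matrix $\mathcal O_k$ with block rows $I_S,I_SA,\dots,I_SA^{k-1}$. The structural observability index is
\[
\mu(S)=\inf\{k:\rho_k(S)=d\}.
\]
The function $\rho_k$ is monotone and submodular, and one sensor changes it by at most $k$. Also $\rho_k(S)$ is concave in $k$ with $\rho_0(S)=0$, since rank increments of a block Krylov sequence do not increase.

\subsection{Flows over time}
The \emph{dynamic network} with horizon $k$ has a ground node $g$ and nodes $v_t^-,v_t^+$ for $v\in V$ and $0\le t<k$. Its arcs are
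\begin{itemize}
\item \emph{source arcs} $g\to v_0^-$ and \emph{transit arcs} $v_t^-\to v_t^+$;
\item \emph{move arcs} $u_t^+\to v_{t+1}^-$, for $u=v$ or $uv\in E$;
\item \emph{sensor arcs} $v_t^+\to g$.
\end{itemize}
Sensor arcs with $v\notin S$ have capacity $0$, and all other arcs have capacity $1$. The \emph{value} of a circulation is its total flow on sensor arcs. In an integral circulation each vertex starts with one packet. Packets wait or move along edges, never sharing a vertex, and the value counts those delivered to $S$ before time $k$.

For $X\subset V$ let $f_k(X,S)$ be the maximum of $\sum_P(k-|P|)$ over families of vertex-disjoint paths from $X$ to $S$ in $G$, where $|P|\ge0$ counts edges. Clearly
\begin{equation}\label{e:stretch}
f_{k'}(X,S)\ge (k'/k)\,f_k(X,S)\qquad\text{for }k'\ge k.
\end{equation}
A \emph{$k$-labelling} for $S$ consists of integers $0\le\alpha_v\le\beta_v\le k$ such that $\beta_s=k$ on $S$ and $\alpha_v\le\beta_u+1$ for all adjacent $u,v$. As in \cite{FF}, duality for minimum cost flows gives
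\begin{equation}\label{e:dual}
f_k(X,S)=\min\Big\{\sum_v(\beta_v-\alpha_v):\ (\alpha,\beta)\text{ a $k$-labelling for $S$},\ \alpha=0\text{ on }X\Big\}.
\end{equation}
Indeed, the dual program minimizes $\sum(\beta_v-\alpha_v)_+$ over integers with $\alpha\le0$ on $X$, $\beta\ge k$ on $S$ and $\alpha_v\le\beta_u+1$. One then clips to $[0,k]$ and replaces $\beta_v$ by $\max\{\alpha_v,\beta_v\}$. Taking the pointwise minimum and maximum of two labellings yields
\begin{equation}\label{e:lattice}
f_k(X,S)+f_k(X',S')\ge f_k(X\cup X',S\cap S')+f_k(X\cap X',S\cup S').
\end{equation}

\subsection{The generic rank}
We use Rado's theorem in its defect form \cite[\S11.2]{Ox}. Given finite sets of vectors $B_v$, $v\in V$, the largest $Y\subset V$ having linearly independent representatives $b_v\in B_v$ has size $\min_X(|V\setminus X|+\dim\operatorname{span}\bigcup_{v\in X}B_v)$. Put $R_k=\Real[z]/(z^k)$.

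\begin{lemma}\label{l:module}
Let $\mathcal N$ be a finite-dimensional $\Real[z]$-module, and let $\xi_v,\zeta_v\colon\mathcal N\to R_{k_v}$, $v\in V$, be homomorphisms. For generic reals $\lambda_v,\sigma_v$ put
\[
\varphi_v=(1-\lambda_vz)\xi_v-\sigma_vz\zeta_v .
\]
Let $e_v$ be the class of $1\in R_{k_v}$ in the cokernel of $\varphi\colon\mathcal N\to\bigoplus_vR_{k_v}$, and let $m(X)$ be the dimension of the submodule generated by the $e_v$ with $v\in X$. If $m(X)\ge|X|$ for all $X\subset Y$, then the $e_v$ with $v\in Y$ are linearly independent over $\Real$.
\end{lemma}

\begin{proof}
Write $n(\cdot)$ for the generic dimension of the common kernel of the listed maps, and put $n_0=n(\varphi_V)$. Then
\begin{equation}\label{e:m}
m(X)=\sum_{u\in X}k_u-n(\varphi_{V\setminus X})+n_0 .
\end{equation}
Let $\psi_u$ be $\varphi_u$ with its constant coefficient omitted. The conclusion is equivalent to $n(\varphi_{V\setminus Y},\psi_Y)\le n_0$. We use induction on $|Y|$, the case $Y=\emptyset$ being trivial.

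By Rado's theorem there are independent vectors $b_u=z^{j_u}e_u$, $u\in Y$. Choose them with $\sum j_u$ maximal. Then each $zb_u$ is a linear combination of the other $b_w$. If no $zb_u$ were zero, the digraph of nonzero coefficients would contain a cycle. A shortest cycle has no chords, so its coefficient submatrix is nonsingular. Replacing $b_u$ by $zb_u$ on that cycle would preserve independence, contrary to maximality. Hence $zb_v=0$ for some $v\in Y$.

Put $j=j_v$. Reducing $k_v$ to $j+1$ does not change the cokernel, so assume $k_v=j+1$. The image of $\varphi$ now meets the summand $R_{k_v}$ trivially, that is, $\varphi_v$ vanishes on $\ker\varphi_{V-v}$. As $\lambda_v,\sigma_v$ are generic, $\xi_v$ and $z\zeta_v$ vanish there. So do
\[
\bar\varphi_v=\varphi_v\bmod z^j\qquad\text{and}\qquad\chi=(\xi_v-t\zeta_v)\bmod z^j\quad(t\in\Real).
\]
The cokernel of $(\varphi_{V-v},\bar\varphi_v)$ is the old one modulo $b_v$, and the other $b_u$ remain independent in it. Thus \eqref{e:m} gives
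\[
\sum_{u\in X}k_u-n(\varphi_{(V-v)\setminus X},\bar\varphi_v)+n_0\ge|X|\qquad(X\subset Y-v).
\]
The ideals of $R_j$ form a chain. On any fixed submodule, therefore, the image of $\chi$ is the sum of the images of $\xi_v$ and $\zeta_v$ modulo $z^j$, for all but at most one $t$. This sum contains the image of $\bar\varphi_v$. We may thus fix $t$ so that all these inequalities hold with $\chi$ in place of $\bar\varphi_v$.

By \eqref{e:m}, the induction hypothesis applies to $\ker\chi$, $V-v$ and $Y-v$. It gives $n(\varphi_{V\setminus Y},\psi_{Y-v},\chi)\le n_0$. Finally, set $\sigma_v=-t\lambda_v$ and let $\lambda_v\to\infty$. Then $-\psi_v/\lambda_v\to\chi$, and lower semicontinuity of rank finishes the proof.
\end{proof}

\begin{proposition}\label{p:rank}
The following numbers are equal:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\rho_k(S)$;
\item the maximum value of a circulation in the dynamic network;
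\item the minimum of $|\{v:\alpha_v>0\}|+\sum_v(\beta_v-\alpha_v)$ over $k$-labellings for $S$;
\item $\min_{X\subset V}\,(d-|X|+f_k(X,S))$.
\end{enumerate}
\end{proposition}

\begin{proof}
The entries of $\mathcal O_k$ are sums of path weights in the time-expanded graph. By Lindstr\"om's lemma \cite{Lin}, a nonzero minor of order $n$ requires $n$ disjoint paths, so (a)$\,\le\,$(b). A delivered packet that starts at a vertex with $\alpha=0$ must visit some $u$ at a time $\alpha_u\le t<\beta_u$, so (b)$\,\le\,$(c). By \eqref{e:dual}, (c)$\,=\,$(d).

Now apply Lemma \ref{l:module} with $\mathcal N=\{\xi\in R_k^V:\xi_s=0\text{ for }s\in S\}$ and $\zeta_v=\sum_{uv\in E}a_{vu}\xi_u$, where the $a_{vu}$ are generic. Then $\varphi=I-zA$, with $A_{vv}=\lambda_v$ and $A_{vu}=\sigma_va_{vu}$. The map $I_S(I-zA)^{-1}$ identifies the cokernel with $R_k^S$, and $e_v$ with column $v$ of $\mathcal O_k$. Specialize $A$ to have weight $1$ along an optimal family of paths from $X$ to $S$, and $0$ elsewhere. This shows that $m(X)\ge f_k(X,S)$ generically. Rado's theorem now gives a set $Y$ of size at least (d) that satisfies the hypothesis of the lemma. Hence (a)$\,\ge\,$(d).
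\end{proof}

In particular, $\rho_k(S)$ is computable in deterministic polynomial time.

\section{Minimal sensor placement problem}\label{s:P1}

Given $G$, a set $F\subset V$ of admissible states and an integer $1\le\ell\le d$ with $\mu(F)\le\ell$, the problem is
\begin{equation}\label{P1}
\text{minimize } |S|\ \text{ over } S\subset F\quad\text{subject to}\quad\mu(S)\le\ell.\tag{$\mathcal P_1$}
\end{equation}

\begin{assumption}\label{a:G}
The system is self-damped and bidirectional, as in \S\ref{s:prelim}. Its graph $G$ is connected, has $d\ge2$ vertices and maximum degree at most $\Delta$, and has no $K_h$ minor. The integers $\Delta$ and $h$ are fixed.
\end{assumption}

This assumption is in force from now on. We first maximize $\rho_\ell$ up to a small error per sensor, and then complete the placement.

\subsection{A smoothed objective}
Fix an integer $J\ge2$, and put $\delta=1/J$ and $\kappa=\delta^4/(5\Delta)$. Divide the times $0,\dots,\ell-1$ into at most $\delta^{-2}$ intervals, called \emph{blocks}, each containing at most $\lceil\delta^2\ell\rceil$ times. Let $H$ be the graph with vertices $v^-,v^+$ and edges $u^+v^-$ for $u=v$ or $uv\in E$. Add to the dynamic network with horizon $\ell$ a copy $H_B$ of $H$ for each block $B$. The nodes $v_t^\pm$ and the copies of $v^\pm$ are said to lie \emph{over} $v$.

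Sensor arcs cost $-1$ per unit, and the other original arcs cost nothing. The following new arcs are oriented arbitrarily and may carry any real flow $x$.
\begin{itemize}
\item A \emph{port arc} joins $v_t^\pm$ to the copy of $v^\pm$ in the block of $t$. It costs $\delta|x|$.
\item A \emph{dump arc} joins $v_t^+$ to $g$. It costs $|x|$.
\item The \emph{elastic arcs} are the edges of the $H_B$, of width $w=\ell$, and an arc from each vertex of each $H_B$ to $g$, of width $w=1$. If there are $\nu$ elastic arcs in all, each costs
\[
\frac{\cosh(\Lambda x/w)-1}{\nu},\qquad\text{where}\quad\Lambda=\kappa^{-1}\ln\big(2\nu(d^2+2)\big)=O(\log d).
\]
\end{itemize}
Let $c(x)$ be the total cost of a circulation $x$, and let $\Phi(S)=-\min c(x)$ over circulations feasible for $S$. Thus $0\le\Phi(S)\le\ell|S|$. If $x$ is feasible for $S$ and $c(x)\le1$, then
\begin{equation}\label{e:small}
\frac1\nu\sum_{e\text{ elastic}}\cosh(\Lambda x_e/w_e)\le\ell|S|+2,\qquad\text{and hence}\qquad|x_e|\le\kappa w_e
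\end{equation}
on each elastic arc. On this range the elastic costs have polynomially bounded second derivatives. Piecewise linear interpolation and linear programming therefore compute $\Phi(S)$ within $\delta/4$ in polynomial time.

\begin{lemma}\label{l:close}
For every $S\subset V$ we have $\rho_\ell(S)\le\Phi(S)\le\rho_\ell(S)+3\delta\ell|S|$.
\end{lemma}

\begin{proof}
The first inequality follows from Proposition \ref{p:rank}(b). For the second, put $\rho=\rho_\ell(S)$ and take a labelling attaining Proposition \ref{p:rank}(c). At most $\rho$ vertices have $\beta_v>0$. For adjacent $u,v$, the constraints in the two directions give
\[
-1\le\beta_u-\alpha_v\le(\beta_u-\alpha_u)+(\beta_v-\alpha_v)+1,
\]
and $\beta_u-\alpha_v=0$ if $\beta_u=\beta_v=0$. Consequently
\begin{equation}\label{e:TV}
\sum_{u^+v^-\in E(H)}|\beta_u-\alpha_v|\le4\Delta\rho+\rho\le5\Delta\rho .
\end{equation}
Define a potential by $p(g)=0$ and
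\[
p(v_t^-)=\min\Big\{1,\frac{(\alpha_v-t)_+}{\delta\ell}\Big\},\qquad
p(v_t^+)=\min\Big\{1,\frac{(\beta_v-t)_+}{\delta\ell}\Big\}.
\]
On $H_B$ use the values at the first time of $B$.

Let $x$ be an optimal circulation. Adding $(p(\text{tail})-p(\text{head}))x_e$ to the cost of every arc $e$ leaves $c(x)$ unchanged. After this change, move, port and dump arcs have nonnegative cost. Source and transit arcs together cost at least $-\rho$, and sensor arcs at least $-\delta\ell|S|$. By \eqref{e:small} and \eqref{e:TV}, the edges of the $H_B$ cost at least
\[
-\delta^{-2}\cdot\kappa\ell\cdot\frac{5\Delta\rho}{\delta\ell}=-\delta\rho .
\]
The elastic arcs at $g$ cost at least $-2\delta^{-2}\kappa\rho\ge-\delta\rho$. Since $\rho\le\ell|S|$, the claim follows.
\end{proof}

\subsection{Exchanging sensors in small groups}
Set
\[
t_0=\lceil8\delta^{-2}(\log_2d)^2\ln(2d)\rceil,\quad C=6h^4t_0^2,\quad K=\lceil55\Delta^2\Lambda^2C\delta^{-2}\rceil,\quad R=K^J .
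\]
For fixed $J$ we have $R=O((\log d)^{8J})$.

\begin{lemma}\label{l:group}
Let $U\subset V$ and $M\ge1$. Consider a finite family of \emph{links}, each having a positive mass, two distinct ends in $U$, and a \emph{shadow}, which is a connected vertex set of $G$ containing both ends. Suppose that the links ending at any one vertex have total mass at most $\ell$. Suppose also that each shadow meets the shadows of links of total mass at most $M\ell$, its own link included. Then $U$ has a partition into groups of size at most $CM$ such that the links between different groups have total mass at most $\delta\ell|U|$.
\end{lemma}

\begin{proof}
Put $\phi=\delta/\log_2d$ and start with the single group $U$. Split a group $Z$ whenever some $Z'\subset Z$ with $|Z'|\le|Z|/2$ is joined to $Z\setminus Z'$ by mass less than $\phi\ell|Z'|$. Each vertex is on the smaller side at most $\log_2d$ times, so the total mass cut is at most $\delta\ell|U|$.

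Suppose that a final group has $|Z|>CM$. Consider the random walk on $Z$ that follows each incident link inside $Z$ with probability equal to its mass divided by $2\ell$, and otherwise stays put. It is symmetric and lazy, with conductance at least $\phi/2$. By Cheeger's inequality \cite{SJ}, its spectral gap is at least half the squared conductance, hence at least $\phi^2/8$. All its $t_0$-step transition probabilities are therefore at least $1/(2|Z|)$.

Subdivide every edge of $K_h$ twice, and map the vertices of the resulting graph independently and uniformly into $Z$. For each edge sample a $t_0$-step walk conditioned on its two endpoints. The law of each such walk is at most twice that of the stationary walk. Walks for edges without a common endpoint are independent.

A stationary step uses a given link with probability equal to its mass divided by $\ell|Z|$. So two independent walks of our family use links with intersecting shadows with probability at most $4t_0^2M/|Z|$. A given walk has equal endpoints with probability $1/|Z|$. There are at most $3h^2/2$ walks, so the probability that any of these events occurs is at most $6h^4t_0^2M/|Z|<1$.

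Take an outcome in which none occurs, and replace each walk by the union of the shadows of its links. For each vertex of $K_h$, unite the sets belonging to its incident edges. This gives $h$ disjoint connected sets. The sets belonging to the middle edges are pairwise disjoint, and each meets exactly the two of these $h$ sets that it should join. Thus $G$ has a $K_h$ minor, a contradiction.
\end{proof}

\begin{lemma}\label{l:exchange}
Let $L,L'\subset V$ and $n=|L|+|L'|$. There is a partition of $L\sd L'$ into nonempty groups $Z_i$ of size at most $R$ such that
\[
\sum_i\big(\Phi(L\sd Z_i)-\Phi(L)\big)\ge\rho_\ell(L')-\Phi(L)-10\delta\ell n .
\]
\end{lemma}

\begin{proof}
If $L=L'$, this follows from Lemma \ref{l:close}. Otherwise take a rational circulation $x$ for $L$ with $c(x)\le-\Phi(L)+\delta/d$. It satisfies \eqref{e:small}. Take also an integral circulation $y$ for $L'$ of value $\rho_\ell(L')$ that uses only original arcs. The paths of $y$ start at distinct vertices, and at most $\ell$ of them visit any vertex.

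\emph{Step 1: links.} For a suitable integer $D$, decompose $y-x$ into simple cycles of mass $1/D$, each traversing its arcs in the direction of $y-x$. A sensor arc of $L\setminus L'$ can only be traversed away from $g$, and one of $L'\setminus L$ only towards $g$. Each cycle thus uses at most one arc of each kind. A cycle using both kinds is a \emph{link}, and the two sensors are its ends. Its shadow is the set of vertices over which it passes, and is connected in $G$.

The links ending at one sensor have mass at most $\ell$. A link whose shadow contains $v$ uses a move arc or an elastic arc between a node over $v$ and a node over a neighbour of $v$. By \eqref{e:small},
\begin{equation}\label{e:ply}
\text{the links whose shadows contain $v$ have mass at most }2\Delta\ell+2\Delta\delta^{-2}\kappa\ell\le4\Delta\ell .
\end{equation}

\emph{Step 2: heavy and light links.} Call two distinct links adjacent if their shadows intersect. For $j=1,\dots,J$ in turn, consider the adjacency graph of the links not yet removed. Choose in it an inclusion-maximal edge set with all degrees at most $K^{J-j}\ell D$. Remove the set $\mathcal H_j$ of links that attain this degree. The neighbours of such a link in the chosen edge set are its \emph{partners}. By maximality, every remaining link has fewer than $K^{J-j}\ell D$ remaining neighbours.

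Choose $j$ such that $\mathcal H_j$ has mass at most $\delta\ell n$, and put $M=K^{J-j}$. Links in $\mathcal H_1\cup\dots\cup\mathcal H_{j-1}$ are \emph{heavy}; each has at least $KM\ell D$ partners. Links remaining after round $j$ are \emph{light}. Apply Lemma \ref{l:group} to the light links and $U=L\sd L'$, obtaining groups $Z_i$ of size at most $CM\le R$. The links of $\mathcal H_j$ and the light links between different groups are \emph{discarded}. Their mass is at most $2\delta\ell n$.

\emph{Step 3: routes to the ground.} Cut each discarded link just after its first arc from $g$, and let its \emph{route} be the dump arc from the cut node to $g$.

Split each heavy link $P$ into equal parts, one for each partner $Q$. Split each part again equally, with one piece for each path $\Gamma$ of $y$ that ends at the $L'$-end of $Q$. Cut this piece at a node over a vertex common to the shadows of $P$ and $Q$. Its route first enters some $H_B$ by a port arc, unless it is already there. It then follows a simple path in $H_B$, over the shadow of $Q$ and the vertices of $\Gamma$, to a node over the starting vertex of $\Gamma$. It ends with the elastic arc to $g$. A route has the mass of its piece.

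Consider a family of these routes in which, for every $Q$, those made with $Q$ have mass at most $\theta/D$. The links ending at a sensor of $L'\setminus L$ have mass at most the number of paths of $y$ ending there. Hence the routes made with any one $\Gamma$ have mass at most $\theta$. Together with \eqref{e:ply}, this shows that
\begin{equation}\label{e:load}
\text{the family puts mass at most $5\Delta\theta w_e$ on each elastic arc $e$.}
\end{equation}
For the family of all routes of heavy links we may take $\theta=J$, by the degree bound in each round. At most $CM\ell D$ heavy links have an end in a given group, and each assigns mass at most $1/(KM\ell D^2)$ to $Q$. For their routes we may therefore take $\theta=C/K$.

\emph{Step 4: one circulation for each group.} For each cut link or piece, give the group of its $L$-end the portion from $g$ to the cut, followed by the route. Give the group of its $L'$-end the reversed route, followed by the remaining portion. Give every other cycle whole to the group containing the sensors of $L\sd L'$ whose arcs it uses, or to $Z_1$ if there are none.

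Group $i$ receives a circulation $a_i+b_i$, where $a_i$ collects the cycles and portions, and $b_i$ the signed routes. We have $\sum_ia_i=y-x$ and $\sum_ib_i=0$. On each arc $e$,
\begin{equation}\label{e:conformal}
a_i(e)=t_i(y_e-x_e)\qquad\text{with }t_i\ge0,\quad\sum_it_i=1,
\end{equation}
where the $t_i$ depend on $e$. The $b_i$ vanish on the original arcs. On the sensor arcs of a vertex of $L\sd L'$, the flow $x+a_i$ equals $y$ if the vertex lies in $Z_i$, and $x$ otherwise. Therefore $x+a_i+b_i$ is feasible for $L\sd Z_i$.

\emph{Step 5: costs.} Convexity and \eqref{e:conformal} give
\begin{equation}\label{e:convex}
\sum_i\big(c(x+a_i)-c(x)\big)\le c(y)-c(x).
\end{equation}
Each route is used twice. Adding the $b_i$ thus increases the left side by at most $2\delta\ell n$ on port arcs and $4\delta\ell n$ on dump arcs.

On an elastic arc $e$ we have $y_e=0$. Put $u=\Lambda x_e/w_e$ and $\eta_i=\Lambda b_i(e)/w_e$. By \eqref{e:small} and \eqref{e:load},
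\[
|u|\le\Lambda,\qquad\sum_i\eta_i=0,\qquad\sum_i|\eta_i|\le10\Delta J\Lambda,\qquad|\eta_i|\le\frac{5\Delta\Lambda C}{K}\le\frac12 .
\]
Taylor's formula and $\sum_i\eta_i\sinh u=0$ now give
\begin{align*}
&\sum_i\big[\cosh((1-t_i)u+\eta_i)-\cosh((1-t_i)u)\big]\\
&\qquad\le\sum_i\eta_i\big[\sinh((1-t_i)u)-\sinh u\big]+\sum_i\eta_i^2\cosh u\\
&\qquad\le\max_i|\eta_i|\,\Big(|u|+\sum_i|\eta_i|\Big)\cosh u
\le\frac{55\Delta^2J\Lambda^2C}{K}\cosh u\le\delta\cosh u .
\end{align*}
By \eqref{e:small}, the elastic arcs add at most $\delta(\ell|L|+2)\le3\delta\ell n$ to the left side of \eqref{e:convex}. There are at most $d$ groups, so the choice of $x$ gives
\[
\sum_i\big(\Phi(L\sd Z_i)-\Phi(L)\big)\ge c(x)-c(y)-9\delta\ell n-\delta .
\]
Since $c(x)\ge-\Phi(L)$ and $c(y)=-\rho_\ell(L')$, the lemma follows.
\end{proof}

\subsection{Local search}
For a budget $r\ge1$ put
\[
\pi(n)=\frac{\ell\,(n-r)_+^2}{\delta^2r},\qquad\Theta(S)=\Phi(S)-\pi(|S|).
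\]

\begin{algorithm}\label{alg:search}
The input is $G,F,\ell,r$ and $\eta\in(0,1)$. Put $J=\lceil47/\eta\rceil$.
\begin{enumerate}
\item If $r<R/\delta^3$, maximize $\rho_\ell$ over all subsets of $F$ of size at most $r$, and stop.
\item Set $L=\emptyset$. Evaluate $\Theta$ throughout with error at most $\delta\ell/4$.
\item While some $Z\subset F$ with $|Z|\le R$ has computed gain $\Theta(L\sd Z)-\Theta(L)\ge3\delta\ell/2$, replace $L$ by $L\sd Z$.
\item Delete $(|L|-r)_+$ arbitrary elements of $L$ and return the rest.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{l:search}
For fixed $\eta$, Algorithm \ref{alg:search} runs in time $\exp((\log d)^{O(1)})$. It returns $S\subset F$ with $|S|\le r$ such that $\rho_\ell(S)\ge\rho_\ell(L')-\eta\ell r$ for every $L'\subset F$ with $|L'|\le r$.
\end{lemma}

\begin{proof}
Step 1 is exact, so assume $r\ge R/\delta^3$. Every move raises $\Theta$ by at least $\delta\ell$. Hence $\pi(|L|)\le\Phi(L)\le\ell|L|$ throughout, which gives $|L|\le(1+2\delta)r\le2r$. There are thus at most $2r/\delta$ moves, and in either case the running time is $d^{O(R/\delta^3)}$.

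Apply Lemma \ref{l:exchange} to the final $L$ and to $L'$, so that $n\le3r$. Put $n_i=|L\sd Z_i|-|L|$. Since $\pi'(|L|)\sum_in_i=\pi'(|L|)(|L'|-|L|)\le0$,
\[
\sum_i\big(\pi(|L|+n_i)-\pi(|L|)\big)\le\frac{\ell}{\delta^2r}\sum_in_i^2\le\frac{3\ell R}{\delta^2}\le3\delta\ell r .
\]
Each of the at most $3r$ groups has true gain at most $2\delta\ell$. Therefore
\[
6\delta\ell r\ge\rho_\ell(L')-\Phi(L)-30\delta\ell r-3\delta\ell r .
\]
Passing from $\Phi(L)$ to $\rho_\ell(L)$ loses at most $6\delta\ell r$ by Lemma \ref{l:close}, and Step 4 loses at most $2\delta\ell r$. The total loss is at most $47\delta\ell r\le\eta\ell r$.
\end{proof}

\subsection{Completing a placement}
With a slightly longer horizon, each further sensor can be made to supply a fixed fraction of $\ell$ in rank.

\begin{lemma}\label{l:complete}
Let $0<\varepsilon\le1/6$ and $\ell'=\lfloor(1+6\varepsilon)\ell\rfloor$. Given $S_0,W\subset V$, one can find in polynomial time a set $S$ with $S_0\subset S\subset S_0\cup W$,
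\[
\rho_{\ell'}(S)\ge\rho_\ell(W)\qquad\text{and}\qquad|S\setminus S_0|\le\frac{16\Delta}{\varepsilon^3\ell}\big(\rho_{\ell'}(S)-\rho_\ell(S_0)\big).
\]
\end{lemma}

\begin{proof}
If $\varepsilon^2\ell<4\Delta$, add elements of $W$ as long as one increases $\rho_\ell$. Submodularity gives the first inequality, and the coefficient in the second exceeds $1$.

Otherwise put $\gamma=\lfloor\varepsilon^2\ell/(4\Delta)\rfloor\ge1$, $j=\lfloor\varepsilon\ell\rfloor$ and $k=\ell+j$. Then $\Delta\gamma(1+1/\varepsilon)\le j$ and $(1+2\varepsilon)(k+j)\le\ell'$. Partition $V$ into connected \emph{clusters} of sizes between $\gamma$ and $\Delta\gamma$. To do so, take a spanning tree and split any piece that is too large by detaching the largest branch at its centroid. For any $S$ define, with $X$ ranging over unions of clusters,
\begin{gather*}
D_S(X)=d-|X|+f_k(X,S),\\
m(S)=\min_XD_S(X),\qquad m^+(S)=\min_X\big(D_S(X)+\varepsilon f_k(X,S)\big).
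\end{gather*}
We claim that
\begin{equation}\label{e:chain}
\rho_\ell(S)\le m(S)\le m^+(S)\le\rho_{\ell'}(S).
\end{equation}
Only the last inequality needs proof. Take any $X\subset V$ and a labelling attaining $f_{k+j}(X,S)$ in \eqref{e:dual}. Let $\widehat X$ be the union of the clusters that meet $X$ and on which $\sum(\beta_v-\alpha_v)\le\Delta\gamma/\varepsilon$. Then $|\widehat X|\ge|X|-\varepsilon f_{k+j}(X,S)$. Following paths inside clusters shows that all labels on $\widehat X$ are at most $\Delta\gamma/\varepsilon+\Delta\gamma\le j$. Subtracting $j$ from every label and clipping at zero gives $f_k(\widehat X,S)\le f_{k+j}(X,S)$. By \eqref{e:stretch},
\[
m^+(S)\le d-|X|+(1+2\varepsilon)f_{k+j}(X,S)\le d-|X|+f_{\ell'}(X,S).
\]
Minimizing over $X$ proves \eqref{e:chain}.

Start with $S=S_0$. Compute a set $X^+$ attaining $m^+(S)$; by \eqref{e:lattice} this is submodular minimization. If some $s\in W$ satisfies $f_k(X^+,S+s)\ge f_k(X^+,S)+j$, add it to $S$ and repeat.

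To measure the progress of such a step, let $X$ be any union of clusters. By \eqref{e:lattice},
\[
D_{S+s}(X)\ge D_S(X\cup X^+)+\big[D_{S+s}(X\cap X^+)-D_S(X^+)\big].
\]
If $X\supset X^+$, the bracket is at least $j$. Otherwise the choice of $X^+$ gives
\[
(1+\varepsilon)\big(f_k(X^+,S)-f_k(X\cap X^+,S)\big)\le|X^+\setminus X|,
\]
so the bracket is at least $\varepsilon|X^+\setminus X|/(1+\varepsilon)\ge\varepsilon\gamma/2$. Each step therefore raises $m(S)$ by at least $\varepsilon\gamma/2\ge\varepsilon^3\ell/(16\Delta)$. With \eqref{e:chain} this bounds $|S\setminus S_0|$.

At termination, take a family attaining $f_\ell(X^+,W)$, say with $q$ paths and with end set $W'\subset W$. Submodularity in the sensor set gives
\[
f_\ell(X^+,W)+jq\le f_k(X^+,S\cup W')\le f_k(X^+,S)+jq .
\]
Hence $\rho_\ell(W)\le D_S(X^+)\le m^+(S)\le\rho_{\ell'}(S)$.
\end{proof}

\begin{theorem}\label{t:P1}
Suppose Assumption \ref{a:G} holds, and fix $\varepsilon\in(0,1)$. Let $r^*$ be the optimal value of \eqref{P1}. A deterministic algorithm finds, in time $\exp((\log d)^{O(1)})$, a set $S\subset F$ with
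\[
|S|\le(1+\varepsilon)r^*\qquad\text{and}\qquad\mu(S)\le(1+\varepsilon)\ell .
\]
The implied constant depends only on $\varepsilon$, $\Delta$ and $h$.
\end{theorem}

\begin{proof}
Put $\varepsilon'=\varepsilon/6$ and $\eta=(\varepsilon')^4/(16\Delta)$. For each $r=1,\dots,|F|$, run Algorithm \ref{alg:search} and apply Lemma \ref{l:complete} to its output $S_0$, with $W=F$ and accuracy $\varepsilon'$. Since $\rho_\ell(F)=d$, every resulting set has index at most $(1+\varepsilon)\ell$. Return the smallest. For $r=r^*$, Lemma \ref{l:search} gives $\rho_\ell(S_0)\ge d-\eta\ell r^*$, so at most $\varepsilon'r^*$ sensors are added.
\end{proof}

\subsection{The exact bound is hard on planar networks}

\begin{theorem}\label{t:hard}
There is $\varepsilon_0>0$ such that approximating \eqref{P1} within a factor $1+\varepsilon_0$ is NP-hard, even for self-damped bidirectional systems whose graph is connected and planar with maximum degree four. Here $F$ and $\ell$ are part of the input.
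\end{theorem}

\begin{proof}
Vertex cover is APX-hard on cubic graphs \cite{AK}, and hence on connected ones. Let $\Gamma_0$ be such a graph, with $n_0$ vertices. By \cite{BK}, it has an orthogonal grid drawing of polynomial size, with crossings allowed and at most two bends per edge. Refine the grid and subdivide each edge exactly twice, at all its bends and away from crossings. The resulting graph $\Gamma$ has $n=4n_0$ vertices, and its vertex cover number exceeds that of $\Gamma_0$ by $3n_0/2$. Its edges are horizontal or vertical segments with integer ends in some square $[1,N]^2$. With notation local to this proof, put
\[
\tau=3n+1,\quad a=\tau+1,\quad b=10\tau,\quad T=3bN,\quad k=10bN,\quad\ell=k+1 .
\]

\emph{Construction.} Replace each edge $e$ of $\Gamma$ by a \emph{wire}, a path with $2k+\tau_e$ vertices. Here $\tau_e=1$ for horizontal and $\tau_e=\tau$ for vertical $e$. The middle $\tau_e$ vertices are \emph{surplus} vertices. Number the vertices $p_i$ rightwards or upwards so that the surplus vertices are $p_{1-\tau_e},\dots,p_0$. Then $p_1,\dots,p_k$ form the \emph{forward half}, and the other $k$ vertices the \emph{backward half}.

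Suppose that a horizontal wire $(p_i)$ and a vertical wire $(p'_j)$ cross at $(x,y)$. For $i=T+2x$ and $j=b(x+y)$, replace the edge $p'_jp'_{j+1}$ by $p'_jp_{i+1}$ and $p_ip'_{j+1}$. This removes the crossing from the drawing. Wire edges other than these two and $p_ip_{i+1}$ are called \emph{ordinary}.

Each vertex of $\Gamma$ becomes a \emph{site}. Join it by a path with $a$ edges to each incident wire, at a \emph{tap} located $q$ edges from the corresponding end of that wire. Take
\[
q=a+1,\quad a+2,\quad a+2+\tau,\quad a+2+2\tau
\]
according as the edge leaves the site leftwards, rightwards, downwards or upwards. Thus $q\le4\tau$. Attach also to each site a pendant path with $k-3a$ edges.

The far ends of the pendant paths and the ends of the wires are \emph{terminals}; there are $13n_0$ of them. At each terminal $f$ attach a path $fw_1\cdots w_k$, and a path with two edges from $w_1$ to a new vertex $f'$. Let $F$ consist of the sites and all the vertices $f,f'$. The graph is connected and planar with maximum degree four.

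We show that $S\subset F$ is feasible if and only if it contains every $f$ and $f'$ and its sites cover the edges of $\Gamma$. The optimum is then $55n_0/2$ plus the vertex cover number of $\Gamma_0$. Since the latter is at least $n_0/2$, the theorem follows. By Proposition \ref{p:rank}, feasibility means that all packets can be delivered by time $k$.

\emph{Forced sensors.} The vertex $w_k$ is at distance $k$ from $f$ and farther from the rest of $F$. So $f\in S$, and the packet of $w_k$ occupies $f$ at time $k$. The $k+2$ vertices attached at $f$ cannot all send their packets through $f$, so $f'\in S$. Conversely, $f'$ can receive all of these packets except that of $w_k$. Any packet may be stopped at the first sensor it meets. We may therefore delete the attached vertices and regard the terminals as sensors open until time $k-1$.

\emph{The base flow.} Let the packets of each half-wire move at unit speed to its end. A vertex $m<k$ steps along a wire from its end is then occupied exactly at the times $t<k-m$. At a crossing, whenever $p'_j$ is occupied so is $p_i$. Their packets move to $p_{i+1}$ and $p'_{j+1}$ respectively, which has the same effect as crossing. The packets between a site and its taps pass through the site by time $3a$, one path after another, and follow the packets of the pendant path to its terminal. This \emph{base flow} delivers all but the surplus packets.

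If the chosen sites cover $\Gamma$, let the surplus packets of each wire follow the base flow towards a chosen site and turn off at the tap. Crossings work as before because $i\ge j+\tau$. The packets reach the site at the $\tau_e$ consecutive times starting from $k-q+a$. These intervals are disjoint for the four values of $q$ and end before time $k$. So $S$ is feasible.

\emph{An uncovered horizontal edge.} Consider a walk from its surplus vertex $p_0$ to the first tap it meets. Give $p_i$ on a horizontal wire the coordinate $i$, and all vertices of a vertical wire in column $x$ the coordinate $T+2x$. A step changes the coordinate by at most one, and a step along a vertical wire does not change it.

Reaching a tap of another horizontal wire thus takes at least $(k-q)+(b-1)>k$ steps. Reaching a tap of a vertical wire takes at least $T+(k-q-2bN-1)>k$ steps. The wire's own taps are reached at time $k-q$ or later, where $q\le a+2$. From there only the adjoining site can be reached in time. So $S$ is infeasible.

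\emph{An uncovered vertical edge $e$.} Suppose that some flow delivers all packets. Its difference from the base flow contains $\tau$ arc-disjoint residual paths from the surplus vertices of $e$ to sensor arcs. The base flow saturates the earlier move arcs and never moves inwards, so:
\begin{quote}
$(\ast)$ A residual path that moves outwards along an ordinary edge, to a vertex $m<k$ steps from the end of the wire, arrives at time $k-m$ or later.
\end{quote}
In particular, each path reaches its first tap at time $k-q$ or later.

From then on the path meets only nodes unused by the base flow, and so advances in time. Indeed, it reaches a vertex $m$ steps from the end of the same wire at time at least $k-q+|m-q|\ge k-m$. On another wire at the same site, with parameter $q'$, the bound is $k-q+2a+|m-q'|\ge k-m$. The site and its paths have also been vacated. Hence the path reaches no terminal in time, and it ends at the site of its first tap at time $k-q+a$ or later.

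For horizontal taps that time is at least $k-2$, which accounts for at most $3n<\tau$ paths. Neither site of $e$ is chosen. Some path therefore has its first tap on a vertical wire $e'\ne e$. Let $x$ and $x'$ be the columns of $e$ and $e'$.

Give $p_i$ on a horizontal wire in row $y$ the height $i-T+by$. Give $p'_j$ on a vertical wire in column $x''$ the height $j-(b-2)x''$. All wire edges, including those at crossings, join consecutive heights. Define the \emph{lag} of a node as its time minus its height. Forward arcs do not decrease the lag, and reversed base arcs on forward halves preserve it. By $(\ast)$, the path meets only unused nodes on backward halves. So the lag never decreases before the first tap. It starts at $(b-2)x$ or more.

The path reaches a node of $e'$ with lag at most $q+(b-2)x'$. For the forward tap this node is at the tap itself. For the backward tap it is the last preceding visit to $p'_0$, which occurs by time $q$. Since $b-2>q$, we get $x'\ge x$.

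Up to that node the lag is less than $2bN$. By $(\ast)$, a rightward move along an ordinary edge in the forward half of a horizontal wire gives lag at least $T-bN=2bN$. So every transfer from one vertical wire to another goes strictly leftwards, and $x'<x$. This contradiction completes the proof.
\end{proof}

\section{Cardinality constrained sensor placement}\label{s:P2}

Given $G$, a nonempty set $F\subset V$ and integers $1\le\ell\le d$ and $r\ge1$, the problem is
\begin{equation}\label{P2}
\text{maximize } \rho_\ell(S)\ \text{ over } S\subset F\quad\text{subject to}\quad|S|\le r.\tag{$\mathcal P_2$}
\end{equation}
For $\ell=d$ the objective counts the states having a path to a sensor, as in \cite[\S5]{DBC}. On a connected bidirectional network it is the finite horizon that makes the problem nontrivial. Lemma \ref{l:search} has only an additive guarantee, which is weak when the optimum is much smaller than $\ell r$. Lemma \ref{l:complete} shows that a smaller budget then suffices.

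\begin{theorem}\label{t:P2}
Suppose Assumption \ref{a:G} holds, and fix $\varepsilon\in(0,1)$. Let $\rho^*$ be the optimal value of \eqref{P2}. A deterministic algorithm finds, in time $\exp((\log d)^{O(1)})$, a set $S\subset F$ with $|S|\le r$ and $\rho_\ell(S)\ge(1-\varepsilon)\rho^*$.
\end{theorem}

\begin{proof}
Put $\varepsilon'=\varepsilon/8$ and $\eta=(\varepsilon')^4/(16\Delta)$. Run Algorithm \ref{alg:search} for every budget $r'\le\min\{r,d\}$, and return the best output.

Let $W$ be optimal. Apply Lemma \ref{l:complete} with $S_0=\emptyset$ and accuracy $\varepsilon'$, obtaining $W'\subset W$. Concavity in the horizon gives
\[
\rho^*\le\rho_{\ell'}(W')\le(1+6\varepsilon')\rho_\ell(W')\le2\rho^* .
\]
Hence $\eta\ell|W'|\le\varepsilon'\rho_{\ell'}(W')\le2\varepsilon'\rho^*$. By Lemma \ref{l:search}, the output for $r'=|W'|$ has rank at least
\[
\frac{\rho^*}{1+6\varepsilon'}-2\varepsilon'\rho^*\ge(1-\varepsilon)\rho^*.\qedhere
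\]
\end{proof}

\section{Concluding remarks}\label{s:end}

For self-damped bidirectional systems on connected graphs with bounded degree and an excluded minor, we have shown the following.
\begin{itemize}
\item The trade-off between the number of sensors and the structural observability index can be approximated within $1+\varepsilon$ in both quantities at once, in quasi-polynomial time.
\item With the index bound kept exact and some states inadmissible, minimal sensor placement is APX-hard even on planar graphs.
\item The rank attainable with given numbers of sensors and readings has a quasi-polynomial time approximation scheme.
\end{itemize}
Transposition gives the same statements for actuator placement and the controllability index.

The running times are far from practical, and we do not know whether they can be made polynomial. Bidirectionality and bounded degree are used in \eqref{e:TV} and in Lemma \ref{l:complete}, and the proofs do not cover directed networks or unbounded degrees. It also remains open whether the index bound can be kept exact when every state is admissible.

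\end{document}
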